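# Monotone bounded-width confidence sets for the argmin are inadmissible: three or more independent normal alternatives with known variances

Claude

*Autonomous unpublished manuscript*

## Abstract

A simulation study of $k$ alternatives is often summarized by a confidence set for the best one. We consider independent normal errors with known variances, a fixed allocation of $n$ observations, $k\ge3$ and a level above $1/2$. We show that every nonrandomized, shift invariant, monotone rule of bounded width is inadmissible. A single rule of the same level has smaller expected size, and smaller expected costs for all concave cost functions, at every non-constant mean vector. This covers the Gupta, Bonferroni and likelihood ratio rules, and it extends to correlated errors apart from one degenerate case.

If the minimizer is unique, the better rule attains the Neyman–Pearson bound for the costs of false inclusions up to a factor $1+o(1)$. The original rule misses this bound by a factor exponential in $\sqrt n$. We deduce the exact order of the minimal costs over all fixed allocations and all rules. For Gupta's rule with equal variances, the better rule can also be made to adapt to the number of serious competitors.

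**Key words:** Discrete Stochastic Optimization, Subset Selection, Admissibility, Sample Allocation.

## 1 Introduction

Consider $k$ alternatives whose expected results $F_1,\dots,F_k$ are accessible only through simulation. We look for an alternative with the smallest value $F^*=\min_iF_i$. Alternative $i$ receives $np_i$ of the $n$ runs, where $p_i>0$ and rounding is ignored. This yields independent estimates $\hat F_i\sim N(F_i,\sigma_i^2/(np_i))$. Thus

$$X=\sqrt n\,\hat F\sim N(\sqrt nF,V),\qquad V=\operatorname{diag}(\sigma_i^2/p_i). \tag{1}$$

To cover common random numbers we also admit other positive definite matrices $V$. The matrix is always known. We write $\mathbf P_F$ for the law $N(F,V)$ and, except in Section 3, absorb the factor $\sqrt n$ into $F$.

A *rule* assigns, measurably, a subset $S(x)\subseteq\{1,\dots,k\}$ to each $x\in\mathbf R^k$. Fix $0<\alpha<1/2$ and put $A_i=\{x:x_i\le x_j\text{ for all }j\}$. The rule has *level* $1-\alpha$ if

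$$\mathbf P_F\{i\in S(X)\}\ge1-\alpha\qquad\text{for all $i$ and all }F\in A_i. \tag{2}$$

Following Futschik and Pflug (1996), we charge $c(F_i-F^*)$ for keeping alternative $i$. This leads to the problem

$$\left\|\begin{array}{l}\text{Minimize }\ u(S,F,c)=\sum_ic(F_i-F^*)\,\mathbf P_F\{i\in S(X)\}\\ \text{over the rules $S$ satisfying (2).}\end{array}\right. \tag{3}$$

For $L\ge1$, let $\mathcal C_L$ be the class of nondecreasing functions $c\ge0$ on $[0,\infty)$ which are positive on $(0,\infty)$ and satisfy $c(2x)\le Lc(x)$. The class $\mathcal C_2$ contains all nonzero concave costs. Examples are $c=1$ (expected size), $c=1_{(0,\infty)}$ (expected number of non-optimal points) and $c(x)=x$. Each class is invariant under rescaling of the argument, so absorbing $\sqrt n$ does no harm.

Futschik and Pflug optimize the exponential rate of these costs over the allocation $p$. That rate is the same for all the usual rules, so it does not tell which rule should be used. This is the question studied here.

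The usual rules share two properties. We call $S$ *monotone* if it is unchanged when a constant is added to all coordinates, and if

$$i\in S(x)\ \Longrightarrow\ i\in S(x+te_l)\qquad(l\ne i,\ t\ge0),$$

where $e_l$ is the $l$-th unit vector. Bad news about a competitor then never removes $i$. These are the translation invariant, nonrandomized "just" rules of Nagel (1970). We say that $S$ has *bounded width* if, for some $W>0$,

$$i\in S(x)\ \Longrightarrow\ x_i\le\min_jx_j+W .$$

This is the regularity condition of Futschik and Pflug on the scale $n^{-1/2}$.

**Remark 1** *The following rules, with constants chosen to ensure (2), are monotone and have bounded width. Here $s_{ij}$ is the standard deviation of $X_i-X_j$.*

1. *Keep $i$ if $x_i\le x_j+d_is_{ij}$ for all $j\ne i$. This includes the Bonferroni rule and the rule of Gupta and Huang (1976). It also includes the rule of Gupta (1965), in which $d_i$ gives equality in (2) at $F=0$.*
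2. *Keep $i$ if the Mahalanobis distance from $x$ to $A_i$ is below a constant. This is the likelihood ratio rule.*
3. *Keep $i$ if $\sum_je^{\lambda(x_i-x_j)}$, with $\lambda>0$, is below a constant (compare Studden (1967)).*
4. *Keep $i$ if the posterior probability of $A_i$ under the flat prior exceeds a positive constant.*

The classical optimality results for such rules are mainly of minimax type. Berger (1979) treats the expected size. Berger and Gupta (1980) treat the largest probability of a false inclusion, and also obtain admissibility *within* the monotone class.

Another line of work first discards clearly inferior alternatives, in order to use a smaller critical value for the rest. See Futschik and Pflug (1995) and, for moment inequalities, Andrews and Soares (2010) and Romano, Shaikh and Wolf (2014). Kim and Ramdas (2025) use sample splitting to adapt, at the minimax rate and under weak assumptions, to the number of serious competitors. These constructions do not come with a guarantee of being never worse than the rule they replace. Indeed, by an argument of Stein (1956), none of the $k$ tests that make up Gupta's rule can be improved uniformly.

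We show that the tests can nevertheless be improved *together*. For $k\ge3$ and independent errors this is true of every monotone rule of bounded width, for every allocation, and simultaneously for all costs in $\mathcal C_L$ (Section 2). For correlated errors we need the condition (4) below. The phenomenon resembles the Stein effect for confidence balls (Hwang and Casella (1982)), but no shrinkage is involved.

The gain can be large. For a unique minimizer, the better rule is asymptotically as good as the best rule designed with knowledge of $F$, and the ratio of the new to the old costs of false inclusions tends to zero (Section 3). For Gupta's rule with equal variances, adaptation to the number of serious competitors is possible without loss at any $F$ (Section 4).

Throughout, coverage is a constraint, as in (3). The better rules spend the coverage that monotone rules have in excess of $1-\alpha$. The constants in our constructions are not tuned for practical use.

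## 2 Uniformly better confidence sets

Put $z=\Phi^{-1}(1-\alpha)>0$, $\bar\Phi=1-\Phi$ and $\operatorname{osc}x=\max_ix_i-\min_ix_i$. Let $H$ be the hyperplane of vectors with coordinate sum zero, and let $Y$ be the orthogonal projection of $X$ onto $H$. Shift invariant sets will be identified with subsets of $H$, and points with their projections.

For each $F$ there is a unique $\theta=\theta(F)\in H$ such that $V\theta-F$ is a constant vector. It vanishes exactly when $F$ is constant. The likelihood ratio of $Y$ under $\mathbf P_F$ and $\mathbf P_0$ is $\exp(\langle\theta,Y\rangle-\theta^tV\theta/2)$.

We assume that

$$\text{for all }i\ne j\text{ there is an }l\notin\{i,j\}\text{ with }\operatorname{Cov}(X_i-X_j,X_l-X_j)\ne0. \tag{4}$$

For independent errors this covariance is $\operatorname{Var}X_j$, so (4) holds whenever $k\ge3$.

Let $g_{ij}(x)=\min_{l\ne i,j}(x_l-x_j)$. We call a rule *trimmed* if, for some $M>0$ and all $i\ne j$, it excludes $i$ on

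$$E_{ij}=\bigl\{x:\ g_{ij}(x)>M,\quad x_i-x_j>\bigl(z+g_{ij}(x)^{-2}\bigr)s_{ij}\bigr\}. \tag{5}$$

So if only two alternatives remain in contention, a trimmed rule pays almost nothing for multiplicity. Trimming is a form of the screening idea mentioned in the introduction. The difficulty lies in restoring the level without raising the costs anywhere.

**Theorem 1** *Let $k\ge3$, assume (4), and fix $L\ge1$ and $\varepsilon>0$. For every monotone rule $S$ of bounded width and level $1-\alpha$ there is a nonrandomized, shift invariant, trimmed rule $S^*$ of bounded width and level $1-\alpha$ with the following properties.*

*(i) $u(S^*,F,c)<u(S,F,c)$ for all non-constant $F$ and all $c\in\mathcal C_L$.*

*(ii) For each $i$ and each non-constant $F$ we have $\mathbf P_F\{i\in S^*\}<\mathbf P_F\{i\in S\}$, except possibly when $\theta/|\theta|$ is within $\varepsilon$ of $(e_i-e_j)/\sqrt2$ for some $j\ne i$.*

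*(iii) If $S(x)$ contains a minimizer of $x$, then $S^*(x)$ contains it too.*

**Proof.** Let $C_i=\{x:i\in S(x)\}$. We shall construct the corresponding sets $C_i^*$ for $S^*$. With

$$h_i(\theta)=\mathbf E_0\bigl[(1_{C_i}-1_{C_i^*})(Y)\,e^{\langle\theta,Y\rangle}\bigr]$$

we have

$$\mathbf P_F\{i\in S\}-\mathbf P_F\{i\in S^*\}=e^{-\theta^tV\theta/2}h_i(\theta). \tag{6}$$

Write $c_i=c(F_i-F^*)$, $\bar c=\max_ic_i$ and $t=|\theta|$. Let $\kappa$ and $R$ be the constants of Lemma 1 in the Appendix. All constants chosen below can be taken the same for every $i$.

*Step 1: The exceptional directions.* Condition (4) says that the coordinates of $V(e_i-e_j)$ other than the $i$-th are not all equal. Hence one of them exceeds the smallest coordinate. We may assume that $\varepsilon<1/5$ is small. By continuity, homogeneity and the inequality $c(2x)\le Lc(x)$, there is then a constant $\Lambda$ such that, for all $c\in\mathcal C_L$,

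$$\Bigl|\frac\theta t-\frac{e_i-e_j}{\sqrt2}\Bigr|<\varepsilon\quad\Longrightarrow\quad c_l\ge\bar c/\Lambda\ \text{ for some }l\ne i. \tag{7}$$

Let $U_i$ be the compact set of unit vectors in $H$ whose distance from every $(e_i-e_j)/\sqrt2$, $j\ne i$, is at least $\varepsilon$.

*Step 2: A pattern for moving mass.* Fix $i$. For $j\ne i$ put $\bar e_j=\sum_{l\ne i,j}e_l$ and

$$b_j=(R+1)\bar e_j-zs_{ij}e_j,\qquad a_j=Q\bar e_j-(W+1)e_j .$$

By Lemma 1 (ii), $b_j$ is an interior point of $C_i\setminus A_i$. The same holds for $b_j+Ne_l$ if $l\notin\{i,j\}$ and $N>0$. The point $a_j$ lies outside the closure of $C_i$. Furthermore

$$\sum_{j\ne i}(a_j-b_j)=\sum_{l\ne i}\nu_le_l,\qquad \nu_l=(k-2)(Q-R-1)-W-1+zs_{il}.$$

On the compact set $\{v\in U_i:v_l\le0\text{ for all }l\ne i\}$ we have $\langle v,\bar e_j\rangle<0$ for every $j\neq i$. Choose $Q$ so large that $\langle v,a_j-b_j\rangle<0$ on this set for all $j\neq i$, and that all $\nu_l\ge1$. By compactness there is a $\lambda\in(0,1/2]$ such that each $v\in U_i$ satisfies at least one of

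$$\text{(a)}\ \ \max_{l\ne i}v_l\ge\lambda,\qquad\qquad\text{(b)}\ \ \max_{j\ne i}\langle v,a_j-b_j\rangle\le-\lambda. \tag{8}$$

Put $B=1+\max_j\max(|a_j|,|b_j|)$.

Since $k\ge3$, there is a permutation $l\mapsto l'$ of the indices other than $i$ without fixed points. Define the signed measure

$$\omega_i=\sum_{j\ne i}(\delta_{b_j}-\delta_{a_j})+\frac1N\sum_{l\ne i}\nu_l\bigl(\delta_{b_{l'}+Ne_l}-\delta_{b_{l'}}\bigr).$$

Its total mass and its first moment vanish, and its atoms span $H$ affinely. For large $N$ its negative atoms are exactly the $a_j$.

With $\psi(s)=e^s-1-s\ge0$, its Laplace transform is

$$\hat\omega_i(\theta)=\sum_{j\ne i}\bigl(e^{\langle\theta,b_j\rangle}-e^{\langle\theta,a_j\rangle}\bigr)+\sum_{l\ne i}\nu_l\theta_le^{\langle\theta,b_{l'}\rangle}+\frac1N\sum_{l\ne i}\nu_le^{\langle\theta,b_{l'}\rangle}\psi(N\theta_l).$$

The first two sums do not depend on $N$, and their total vanishes at $0$ together with its gradient. It is therefore at least $-Kt^2$ for $t\le1$, with $K$ independent of $N$. Some $l\ne i$ has $|\theta_l|\ge t/k$, and $\psi(s)\ge\min(s^2,|s|)/3$. So for $0<t\le1$ the last term is at least $e^{-B}t^2\min(N,1/t)/(3k^2)$. Hence there is a $t_0\in(0,1]$ such that, for all $N\ge1/t_0$,

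$$\hat\omega_i(\theta)\ge t^2\qquad(t\le t_0). \tag{9}$$

We now fix $N\ge1/t_0$ so large that

$$1-\max_l\nu_l/N>e^{-\lambda t_0/2},\qquad N\lambda>2B,\qquad N^{-1}e^{(N\lambda-2B)t_0}\ge k(2+\Lambda). \tag{10}$$

*Step 3: The new rule.* Let $\eta>0$ be small. Choose $M\ge1/\eta$ with

$$\mathbf E_0\bigl[(1+|Y|^2)e^{|Y|}\,1_{[\operatorname{osc}Y>M]}\bigr]\le\eta^2 . \tag{11}$$

Around each atom $x$ of $\omega_i$ take the ball in $H$ with $\mathbf P_0$-probability $\eta|\omega_i(\{x\})|(1+\xi_x)$, where $|\xi_x|\le1/2$. We obtain $C_i^*$ from $C_i$ by three changes:

- remove the sets $E_{ij}$, $j\ne i$, of (5);
- remove the balls around the positive atoms;
- add the balls around the negative atoms.

For small $\eta$ the balls are disjoint. The removed balls lie in $C_i\setminus A_i$ and the added balls lie outside $C_i$. All of them lie in $\{\operatorname{osc}x<R'\}$ for a constant $R'\ge R$ independent of $\eta$, whereas $E_{ij}\subseteq\{\operatorname{osc}x>M\}$. Thus $S^*$ is trimmed and has bounded width. Nothing has been removed from $A_i$, which proves (iii).

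We claim that $\xi=\xi(\eta)\to0$ can be chosen such that

$$h_i(0)=0,\qquad\nabla h_i(0)=0. \tag{12}$$

The map $\Psi_\eta(\xi)=\eta^{-1}(h_i(0),\nabla h_i(0))\in\mathbf R\times H$ is continuous. As $\eta\to0$ it converges uniformly to

$$\Psi(\xi)=\sum_x\omega_i(\{x\})\,\xi_x\,(1,x),$$

because of (11) and the vanishing moments of $\omega_i$. The linear map $\Psi$ is onto, so it has a linear right inverse $J$. For small $\eta$, the map $y\mapsto y-\Psi_\eta(Jy)$ sends the closed ball of radius $\sup|\Psi_\eta-\Psi|$ about the origin into itself. By Brouwer's theorem it has a fixed point $y$, and $\xi=Jy$ satisfies (12).

*Step 4: The costs.* On $\{t\le t_0\}$ the second derivatives of $h_i-\eta\hat\omega_i$ are $o(\eta)$ uniformly. This follows from (11), since $\xi$ and the radii of the balls tend to zero. By (9), (12) and Taylor's formula, for small $\eta$,

$$h_i(\theta)\ge\eta t^2/2\qquad(t\le t_0).$$

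Now let $t\ge t_0$. If $\eta$ is small, then for all such $\theta$ the $\mathbf P_0$-integral of $e^{\langle\theta,\cdot\rangle}$ over the ball around $x$ is within a factor $e^{\pm\lambda t/4}$ of $\eta|\omega_i(\{x\})|e^{\langle\theta,x\rangle}$. Only the added balls contribute negatively to $h_i$. Therefore

$$h_i(\theta)\ge-\eta ke^{Bt}. \tag{13}$$

If $\theta/t$ satisfies (8a), one of the balls around the points $b_{l'}+Ne_l$ contributes at least $\eta N^{-1}e^{(N\lambda-B)t}$. By (10),

$$h_i(\theta)\ge(1+\Lambda)\eta ke^{Bt}. \tag{14}$$

If $\theta/t$ satisfies (8b), compare the ball around $b_j$ with the ball around $a_j$. For each $j$ the ratio of their contributions is at least $(1-\max_l\nu_l/N)e^{\lambda t/2}>1$, and so $h_i(\theta)>0$. This proves (ii). It also proves (i) whenever $t\le t_0$ or $\theta/t$ belongs to all the sets $U_i$.

Suppose finally that $t\ge t_0$ and $\theta/t\notin U_i$ for some $i$. Then $\theta_i\ge t/2$, so (14) holds for every $h_l$ with $l\ne i$. From (7) and (13) we get

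$$\sum_lc_lh_l(\theta)\ge\bar c\,\eta ke^{Bt}\Bigl(\frac{1+\Lambda}\Lambda-1\Bigr)>0 .$$

In view of (6), this completes the proof of (i).

*Step 5: The level.* Let $F\in A_i$, normalized by $F_i=0$. Let $F_j$ be the smallest and $\Delta$ the second smallest of the other coordinates. Put $s=\max_{l\ne m}s_{lm}$.

Assume first that $\Delta\le M/2$. For each $m\ne i$ there is an $l\notin\{i,m\}$ with $F_l-F_m\le M/2$. Hence $\mathbf P_F(E_{im})\le\bar\Phi(M/(2s))$. The density of $Y$ is bounded uniformly in $F$, and the volume of the balls tends to zero. So there is a bound $\mathbf P_F(C_i\triangle C_i^*)\le\beta$, valid for all such $F$, with $\beta\to0$ as $\eta\to0$.

The same bound holds along the segment $\tau F$, $0\le\tau\le1$. The difference (6) vanishes at $\tau=0$ by (12). By the Cauchy–Schwarz inequality its derivative in $\tau$ is at most $(\beta\,\theta^tV\theta)^{1/2}$. For small $\eta$ it follows that

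$$\mathbf P_F\{i\in S\}-\mathbf P_F\{i\in S^*\}\le\min\bigl(\beta,(\beta\,\theta^tV\theta)^{1/2}\bigr)\le\kappa\min(1,\operatorname{osc}F). \tag{15}$$

Now Lemma 1 (i) gives (2).

Assume next that $\Delta>M/2$. Outside an event of probability at most $k\bar\Phi((\Delta-R')/s)$, we have $g_{ij}(X)\le2\Delta$ and $X_l-X_i\ge R'$ for all $l\notin\{i,j\}$. Then $X$ lies in none of the balls and in no $E_{il}$ with $l\ne j$. So $i$ can be excluded only because $X\notin C_i$ or $X\in E_{ij}$.

We may assume $M^{-2}\le\kappa$. By Lemma 1 (ii) and (5), either cause of exclusion implies $X_i-X_j>(z+(2\Delta)^{-2})s_{ij}$. Hence

$$\mathbf P_F\{i\notin S^*\}\le\bar\Phi\Bigl(z+\frac1{4\Delta^2}\Bigr)+k\bar\Phi\Bigl(\frac{\Delta-R'}s\Bigr). \tag{16}$$

The first term falls short of $\alpha$ by an amount of order $\Delta^{-2}$, and the second is exponentially small in $\Delta^2$. For large $M$ the sum is at most $\alpha$ for all $\Delta>M/2$. □

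**Remark 2** *Three restrictions in Theorem 1 cannot be removed.*

1. *For $k=2$, the rule that keeps $i$ if $x_i-x_j\le zs_{ij}$ attains the lower bound of Theorem 2 (i) below at every non-constant $F$. It cannot be improved for any cost with $c(0)=0$.*
2. *Let $V=I$. The average rule of Seal (1955) keeps $i$ if $x_i-\bar x\le z\sqrt{1-1/k}$. It is monotone and has level $1-\alpha$, but its width is unbounded. By the Neyman–Pearson lemma it minimizes $\mathbf P_F\{i\in S\}$ at $F=e_i$. So (i) fails for $c(x)=x$.*
3. *The exception in (ii) is needed for Gupta's rule. This is Stein's (1956) argument. If $h_i(\tau(e_i-e_j))\ge0$ for all $\tau>0$, then $C_i^*\subseteq\{x_i-x_j\le d_is_{ij}\}$ up to a null set. If this holds for all $j\neq i$, then $C_i^*\subseteq C_i$, and the level at $F=0$ forces $C_i^*=C_i$ almost everywhere.*

## 3 Asymptotically optimal rules and allocations

We now restore the factor $\sqrt n$ and let $n\to\infty$, with $V$ fixed. Assume that $F$ has a unique minimizer $i^*$, that $c(0)=0$, and that $c_i=c(F_i-F^*)>0$ for $i\ne i^*$. Distances in this section refer to the norm $(x^tV^{-1}x)^{1/2}$.

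Let $\gamma_i$ be the squared distance from $F$ to $A_i$, and let $\gamma=\min_{i\ne i^*}\gamma_i$. In the model (1) these are the rates of Futschik and Pflug (1996). Put

$$u_n(S)=\sum_{i\ne i^*}c_i\,\mathbf P_{\sqrt nF}\{i\in S\},\qquad \underline u_n=\sum_{i\ne i^*}c_i\,\Phi(z-\sqrt{n\gamma_i}).$$

Part (i) of the next theorem is the classical bound obtained by the method of Pratt (1961). It applies even to rules designed for the given $F$ and $n$. The rule $S^*$ of Theorem 1 depends on neither.

**Theorem 2** *Under the assumptions of this section, let $S$ have level $1-\alpha$.*

*(i) $u_n(S)\ge\underline u_n$ for all $n$.*

*(ii) If $k\ge3$ and $S$ is trimmed and has bounded width, then $u_n(S)/\underline u_n\to1$.*

*(iii) If $k\ge3$ and $S$ is monotone and has bounded width, then $u_n(S)/\underline u_n\ge e^{\kappa'\sqrt n}$ for some $\kappa'>0$ and all large $n$.*

**Proof.** For (i), apply (2) at the point of $A_i$ nearest to $\sqrt nF$. The Neyman–Pearson lemma then gives $\mathbf P_{\sqrt nF}\{i\in S\}\ge\Phi(z-\sqrt{n\gamma_i})$.

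For the other parts we use the fact that a convex set at distance $r>0$ from the mean has probability at most $\bar\Phi(r)$. Call a probability *negligible* if it is $O(e^{-n\gamma'/2})$ for some $\gamma'>\gamma$. Bounded width gives $\{x:i\in S(x)\}\subseteq A_i+We_i$. So all terms of $u_n(S)$ and $\underline u_n$ with $\gamma_i>\gamma$ are negligible.

Let $\gamma_i=\gamma$. By Lemma 2, $(X_i-X_{i^*})/s_{ii^*}$ has law $N(\sqrt{n\gamma},1)$. By the same lemma, there is a $\delta>0$ such that the point of $\{x_i\le x_{i^*}\}$ nearest to $F$ lies in none of the closed convex sets

$$\{x:\ x_i\le x_{i^*},\ x_l-x_{i^*}\le\delta\},\qquad l\notin\{i,i^*\}.$$

These sets therefore have distance greater than $\sqrt\gamma$ from $F$. Scale them by $\sqrt n$ and translate them by $Ke_i$. For every constant $K$ we find that

$$\mathbf P_{\sqrt nF}\{X_i-X_{i^*}\le K,\ g_{ii^*}(X)\le\delta\sqrt n\}\quad\text{is negligible.} \tag{17}$$

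In case (ii), (5) and (17) show that, up to a negligible term,

$$\mathbf P_{\sqrt nF}\{i\in S\}\le\Phi\Bigl(z+\frac1{\delta^2n}-\sqrt{n\gamma}\Bigr)\sim\Phi(z-\sqrt{n\gamma}).$$

In case (iii), Lemma 1 (ii) and (17) show that, up to a negligible term,

$$\mathbf P_{\sqrt nF}\{i\in S\}\ge\Phi(z+\kappa-\sqrt{n\gamma})=\Phi(z-\sqrt{n\gamma})\,e^{\kappa\sqrt{n\gamma}+O(1)}.\qquad\square$$

We can now optimize over the allocation and the rule together. In the model (1), write $\gamma_i(p)$ and $\gamma(p)$ for the rates. Let $p^*$ maximize $\gamma(p)$ over the probability vectors $p$, and put $\gamma^*=\gamma(p^*)$.

Futschik and Pflug conjectured that all rates coincide at $p^*$. The analogous property of the pairwise rates is due to Glynn and Juneja (2004), and Lemma 2 links the two statements.

**Theorem 3** *In the model (1) with $k\ge3$ and a unique minimizer, $\gamma_i(p^*)=\gamma^*$ for all $i\ne i^*$. The infimum of $u_n(S)$ over all fixed allocations and all rules of level $1-\alpha$ has the exact order*

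$$n^{-1/2}\exp\bigl(-n\gamma^*/2+z\sqrt{n\gamma^*}\bigr).$$

*This order is attained by $p^*$ together with a rule $S^*$ from Theorem 1. For this pair, every non-optimal alternative is kept with probability $(1+o(1))\Phi(z-\sqrt{n\gamma^*})$.*

**Proof.** By Lemma 2, $\gamma(p)=\min_{i\ne i^*}G_i(p)$, where

$$G_i(p)=\frac{(F_i-F^*)^2}{\sigma_i^2/p_i+\sigma_{i^*}^2/p_{i^*}}.$$

This minimum tends to zero at the boundary of the simplex, so a maximizer with positive entries exists. Suppose that $G_i(p^*)>\gamma^*$ for some $i$. Moving a little weight from $i$ to $i^*$ increases all the other $G_l$, and hence the minimum, which is a contradiction. So all $G_i(p^*)$ equal $\gamma^*$, and by Lemma 2 so do all $\gamma_i(p^*)$.

Theorem 2 (i) gives $u_n(S)\ge(\min_{i\ne i^*}c_i)\,\Phi(z-\sqrt{n\gamma^*})$ for every allocation and every rule of level $1-\alpha$. The proof of Theorem 2 (ii) gives the assertion about $S^*$. The stated order follows from the normal tail approximation. □

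The allocation $p^*$ depends on $F$, and we make no claim about sequential procedures that estimate it. For the related goal of selecting a single alternative, no such procedure attains the rate of the best fixed allocation at all $F$ (Goldberger (2026)).

## 4 Many alternatives

Theorem 1 gives no bound on the distance $M$ beyond which competitors are ignored. For Gupta's rule with equal variances, a different construction allows $M$ to be of order $\sqrt{\log k}$. This is the order of the largest of the $k$ errors.

Let $V=I$. Let $d_r(\alpha)$ be the $(1-\alpha)$-quantile of $Z_1-\min(Z_2,\dots,Z_r)$, where the $Z_l$ are independent standard normal variables. Gupta's rule $S_G$ keeps $i$ if $x_i\le\min_{j\ne i}x_j+d$, where $d=d_k(\alpha)\sim\sqrt{2\log k}$.

**Theorem 4** *Let $V=I$ and $L\ge1$. There is a constant $C=C(\alpha,L)$ such that, for every $k\ge3$, there is a trimmed rule $S^*$ of bounded width and level $1-\alpha$ with the following properties. Here $M=C\sqrt{\log k}$.*

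*(i) $S^*$ always contains the empirical minimizer, and $u(S^*,F,c)<u(S_G,F,c)$ for all non-constant $F$ and all $c\in\mathcal C_L$.*

*(ii) Let $F_i>F^*$ and $3\le r<k$. If at most $r-1$ alternatives other than $i$ satisfy $F_l\le F^*+2M$, then*

$$\mathbf P_F\{i\in S^*\}\le\Phi\Bigl(\frac{d_r(\alpha-\alpha/k)-(F_i-F^*)}{\sqrt2}\Bigr)+\frac1k .$$

**Proof.** In this proof $K$ denotes positive quantities, changing from line to line, which are bounded by $k^{C'}$ with $C'$ depending only on $\alpha$ and $L$. We take $\eta=k^{-C_1}$ with $C_1$ large. We then take $C$ large, so that in particular $k^2e^{-M^2/16}\le\eta^4$. None of the quantities $K$ depends on $C_1$ or $C$.

Put $\rho=3\sqrt{\log k}$ and $\mu=\rho+d+2$. Note that $d\le2\sqrt{\log(k/\alpha)}$ and $\mathbf P\{|Z_1|>\rho\}\le1/(2k)$.

*Step 1: Excess coverage.* Let $l\ne i$ and $0\le\tau\le1$. Consider the event that $Z_i\in[-\rho-1,-\rho]$, that $Z_i-d-\tau\le Z_l<Z_i-d$, and that all other $Z_m\ge-\rho$. On this event, adding $\tau e_l$ to $Z$ brings $i$ into $S_G$. Its probability is at least $\tau/K$. By monotonicity there is a $\kappa$ with $1/K\le\kappa\le\alpha/k$ such that

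$$\mathbf P_F\{i\in S_G\}\ge1-\alpha+\kappa\min(1,\operatorname{osc}F)\qquad(F\in A_i). \tag{18}$$

Taking $F=\tau e_l$ and letting $\tau\to\infty$ gives $d_{k-1}(\alpha-\kappa)\le d$.

*Step 2: The new rule.* For $i\ne j$ we use the coordinates $v=x_i-x_j$ and $y=(x_l-x_j)_{l\ne i,j}$. With $\varphi=\Phi'$, their density under $\mathbf P_0$ satisfies

$$f(v,y)=\int\varphi(s)\varphi(s+v)\prod_l\varphi(s+y_l)\,ds\ \ge\ \sqrt{2\pi/k}\;\varphi(\mu)\varphi(v-\mu)\prod_l\varphi(y_l-\mu).$$

Indeed, the integral equals $\sqrt{2\pi/k}$ times the maximum of the integrand.

Let $q$ be the joint density of $k-2$ independent $N(\mu,1)$ variables, each conditioned to lie within $\rho$ of $\mu$. The last inequality shows that $q(y)$ and $q(y\pm e_l)$ are at most $Kf(v,y)$ whenever $|v-d|\le1$. For $|\xi_0|,|\xi_1|\le1$ put

$$w(y)=\eta\Bigl[\frac1{k-2}\sum_l\frac{(1+\xi_1)q(y-e_l)+(1-\xi_1)q(y+e_l)}2-(1+\xi_0)q(y)\Bigr].$$

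Define $D(y)$ by $\int_{D(y)}^df(v,y)\,dv=w(y)$. Then $|D(y)-d|\le K\eta$. Moreover $D(y)=d$ unless all $y_l$ lie in $[d+1,R']$, where $R'=\mu+\rho+1<M$.

Given $x$ and $i$, let $j$ minimize $x_j$ over $j\ne i$. Put $r_i=1+\#\{l\ne i:x_l\le x_j+M\}$. The rule $S^*$ keeps $i$ if and only if

$$x_i-x_j\le\begin{cases}D(y),&r_i=k,\\ d_{r_i}(\alpha-\kappa),&3\le r_i<k,\\ \sqrt2\,(z+g_{ij}(x)^{-2}),&r_i=2.\end{cases} \tag{19}$$

For large $C$ we have $\sqrt2(z+M^{-2})\le d_3(\alpha)$. So the last two thresholds are at most $d$. All thresholds are positive and bounded, and the rule is trimmed.

Define $h_i$ as in (6), with $S=S_G$. Then $h_i=T_i+\sum_{j\ne i}h_{ij}$, where $T_i\ge0$ is the contribution of $\{r_i<k\}$ and

$$h_{ij}(\theta)=\int\!\!\int_{D(y)}^d\exp\Bigl(\theta_iv+\sum_l\theta_ly_l\Bigr)f(v,y)\,dv\,dy .$$

The set $\{r_i<k\}$ has $\mathbf P_0$-probability at most $\eta^4$. Replacing $v$ by $d$ in the exponent changes the integrand by a factor within $e^{\pm K\eta|\theta_i|}$, and turns $h_{ij}$ into

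$$\eta\,b_{ij}\Bigl[m_{ij}-1-\xi_0+\frac{\xi_1}{k-2}\sum_{l\ne i,j}\sinh\theta_l\Bigr]. \tag{20}$$

Here

$$m_{ij}=\frac1{k-2}\sum_{l\ne i,j}\cosh\theta_l,\qquad b_{ij}=e^{d\theta_i-\mu(\theta_i+\theta_j)}\prod_{l\ne i,j}\ell(\theta_l),$$

and $\ell$ is the moment generating function of $Z_1$ given $|Z_1|\le\rho$. The function $\ell$ is even, at least $1$, and increasing on $[0,\infty)$.

The choice $\xi_0=T_i(0)/((k-1)\eta)\le\eta^3$ gives $h_i(0)=0$. Next consider the derivative of $h_i$ at $0$ in the direction with $\theta_i=1-k$ and $\theta_l=1$ for $l\ne i$. It is continuous in $\xi_1$ and differs from $(k-1)\eta\xi_1$ by at most $K\eta^2$. This follows from (20), and from the Cauchy–Schwarz inequality for the term $T_i$. So the derivative vanishes for some $|\xi_1|\le K\eta$. By symmetry in the indices other than $i$, this gives $\nabla h_i(0)=0$.

*Step 3: The costs.* Here we put $t=\max_l|\theta_l|$. Assume first that $0<t\le1/k$. The function

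$$h_i-\eta\sum_{j\ne i}b_{ij}(m_{ij}-1)$$

vanishes at $0$ together with its gradient. Its second derivatives are at most $K\eta^2$ in absolute value on $\{t\le1/k\}$. For $T_i$ this follows from the Cauchy–Schwarz inequality. For the other terms, note that the coordinates and exponentials in the integrands are at most $K$, while $|D-d|$, $|\xi_0|$, $|\xi_1|$ and $\int|w|$ are at most $K\eta$.

Some $l\ne i$ has $|\theta_l|\ge t/k$, and all $b_{ij}\ge1/K$. Hence $h_i(\theta)\ge(\eta/K-K\eta^2)t^2>0$.

Now let $t\ge1/k$. The factors $1\pm\xi_1$ and $1+\xi_0$ lie within $e^{\pm K\eta t}$. Treating the positive and the negative terms of $w$ separately, we obtain, with some $\zeta\le K\eta$,

$$h_{ij}(\theta)\ge\eta\,b_{ij}\bigl(e^{-\zeta t}m_{ij}-e^{\zeta t}\bigr). \tag{21}$$

Suppose that $|\theta_l|\ge t/(8k)$ for some $l\notin\{i,j\}$. The inequality between the arithmetic and geometric means gives

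$$m_{ij}\ge\cosh\bigl(t/(8k)\bigr)^{1/k}\ge e^{t/K},$$

where the last step uses that $s^{-1}\log\cosh s$ is increasing. Thus

$$h_{ij}(\theta)\ge\eta\,b_{ij}\,t/K>0. \tag{22}$$

If this applies to all pairs, the costs decrease. Otherwise there is a pair $\{i,j\}$ outside of which all $|\theta_l|<t/(8k)$. Since $\theta\in H$, we may label it so that $\theta_i\ge7t/8$ and $\theta_j\le-7t/8$. Then (22) holds for all ordered pairs other than $(i,j)$ and $(j,i)$. By (21) and $b_{ji}\le b_{ij}$,

$$c_ih_{ij}+c_jh_{ji}\ge-4\bar c\,\eta\,b_{ij}\,\zeta te^{\zeta t}.$$

Take any third index $l$. We have $F_l-F^*\ge t/2\ge(\operatorname{osc}F)/4$, so $c_l\ge\bar c/L^2$. Also

$$\frac{b_{lj}}{b_{ij}}=e^{(\mu-d)(\theta_i-\theta_l)}\frac{\ell(\theta_i)}{\ell(\theta_l)}\ge e^t .$$

By (22), $c_lh_{lj}\ge\bar c\,\eta\,b_{ij}\,te^t/K$. For large $C_1$ this exceeds the possible loss, and (i) follows.

*Step 4: The level.* Let $F\in A_i$ with $F_i=0$, and put $J=\{l\ne i:F_l\le M/2\}$. Under any $F$, the probability that some $X_i-X_j$ lies within $K\eta$ of $d$ is at most $K\eta$. Outside this event we may replace $D(y)$ by $d$ in (19). Outside a further event of probability at most $2\eta^4$, we have $r_i\ge|J|+1$ and $X_l>X_i$ for all $l\notin J\cup\{i\}$.

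If $|J|=k-1$, the rules $S^*$ and $S_G$ therefore disagree about $i$ with probability at most $K\eta$. As in (15), the loss of coverage is at most $K\sqrt\eta\min(1,\operatorname{osc}F)$. So (18) gives (2).

If $2\le|J|<k-1$, then outside the two events the threshold is at least $d_{|J|+1}(\alpha-\kappa)$, and only a member of $J$ can cause the exclusion of $i$. The probability of exclusion is at most $\alpha-\kappa+K\eta\le\alpha$.

If $|J|\le1$, define $j$ and $\Delta>M/2$ as in Step 5 of the proof of Theorem 1. Suppose that $X_l-X_i\ge R'$ for all $l\notin\{i,j\}$ and that $g_{ij}(X)\le2\Delta$. Exclusion of $i$ then forces $X_j<X_i$, so $D(y)=d$. By (19) it implies $X_i-X_j>\sqrt2(z+(2\Delta)^{-2})$. Thus (16) holds with $s=\sqrt2$. Since $R'=O(\sqrt{\log k})$, its right-hand side is at most $\alpha$ for large $C$.

*Step 5: Proof of (ii).* Let $i^*$ be a minimizer of $F$. With probability at least $1-ke^{-M^2/4}\ge1-1/k$, every $l$ with $F_l>F^*+2M$ has $X_l>X_{i^*}+M$. In that case $r_i\le r$. By (19), $i\in S^*$ then implies $X_i-X_{i^*}\le d_r(\alpha-\alpha/k)$. □

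To see the size of the gain, fix $r$ and let $k\to\infty$. Take one optimal alternative, $r-1$ competitors at a common gap, and all others more than $2M$ above the optimum.

At the gap $d/2$, Gupta's rule keeps each competitor with probability tending to one, whereas $S^*$ keeps it with probability at most $k^{-1/8+o(1)}$. To exclude a competitor with a prescribed probability, Gupta's rule needs a gap of order $\sqrt{\log k}$ and $S^*$ needs a bounded gap. In terms of observations this is a factor of order $\log k$, as long as the remaining alternatives stay beyond $2M$.

## 5 Appendix: Properties of monotone rules and of the rates

**Lemma 1** *Let $k\ge3$, and let $S$ be monotone, of bounded width and of level $1-\alpha$. There are $\kappa,R>0$ such that, for all $i\ne j$:*

*(i) $\mathbf P_F\{i\in S\}\ge1-\alpha+\kappa\min(1,\operatorname{osc}F)$ for all $F\in A_i$;*

*(ii) $i\in S(x)$ whenever $x_i-x_j\le(z+\kappa)s_{ij}$ and $x_l-x_i\ge R$ for all $l\notin\{i,j\}$.*

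**Proof.** Use the coordinates $y_l=x_l-x_i$, $l\ne i$. The set $C_i=\{x:i\in S(x)\}$ is nonempty, is closed under increasing any $y_l$, and lies in $\{y:y_l\ge-W\text{ for all }l\}$.

For (i), fix $l$. Each nonempty section of $C_i$ in the direction of $y_l$ is a half-line with endpoint at least $-W$. Since $C_i$ contains an orthant, this endpoint is also bounded from above when the other coordinates range over a suitable unit cube. The normal density is bounded away from zero on compact sets. Hence, for some $\kappa>0$,

$$\mathbf P_{\tau e_l}(C_i)\ge\mathbf P_0(C_i)+\kappa\tau\qquad(0\le\tau\le1).$$

For $F\in A_i$, choose $l\neq i$ with $F_l-F_i=\operatorname{osc}F$ and put $\tau=\min(1,\operatorname{osc}F)$. Monotonicity gives $\mathbf P_F(C_i)\ge\mathbf P_{\tau e_l}(C_i)$, and (i) follows.

For (ii), suppose that $x_i-x_j\le zs_{ij}$ on all of $C_i$. With a third index $l$ we would have

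$$\mathbf P_0(C_i)\le\mathbf P_0\{X_i-X_j\le zs_{ij},\ X_i-X_l\le W\}<1-\alpha,$$

contrary to (2). So $C_i$ contains a point with $y_j<-zs_{ij}$. It then contains the orthant above this point, which is the assertion. □

**Lemma 2** *Let $F$ have the unique minimizer $i^*$, and put $G_i=(F_i-F^*)^2/s_{ii^*}^2$ for $i\ne i^*$. In the notation of Section 3:*

*(i) $\gamma=\min_{i\ne i^*}G_i$, and $\gamma_i=\gamma$ if and only if $G_i=\gamma$;*

*(ii) if $G_i=\gamma$, the point $x^\circ$ of $\{x_i\le x_{i^*}\}$ nearest to $F$ satisfies $x^\circ_l>x^\circ_{i^*}$ for all $l\notin\{i,i^*\}$.*

**Proof.** The number $G_i$ is the squared distance from $F$ to the half-space $\{x_i\le x_{i^*}\}$. This half-space contains $A_i$, so $\gamma_i\ge G_i$. The union of these half-spaces and the union of the cones $A_i$, $i\ne i^*$, both equal the complement of the interior of $A_{i^*}$. Hence $\gamma=\min_iG_i$, and the closed ellipsoid of radius $\sqrt\gamma$ about $F$ is contained in $A_{i^*}$.

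If $G_i=\gamma$, then $x^\circ$ belongs to this ellipsoid and satisfies $x^\circ_i=x^\circ_{i^*}$. So $x^\circ\in A_i$ and $\gamma_i=\gamma$. This proves (i).

If in addition $x^\circ_l=x^\circ_{i^*}$ for a third index $l$, the ellipsoid would have two different supporting hyperplanes at $x^\circ$. This is impossible, which proves (ii). □
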